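\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\re}{Re}

\title{Testing every property of a tree\\ from a vanishing fraction of its variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of the $n$ variables of a Gaussian graphical model must be measured in order to test properties of its graph. For trees the answer is $\Theta(n/\log n)$. With no restriction on the degrees or the edge correlations, $O(n^{1+\gamma})$ covariance queries among $O(n/\log n)$ random variables determine the whole tree up to isomorphism and $\delta n$ edge changes, for any fixed $\gamma,\delta>0$. Thus every property of trees is testable while almost all variables stay unobserved. The order $n/\log n$ is necessary even for counting the leaves of a tree of maximum degree three. For faithful models on arbitrary graphs of bounded degree, a fraction $p<1/2$ of the variables determines every local statistic with error $n^{-p/(2(1-p))+o(1)}$, and this exponent cannot be improved. It follows that every property of bounded-degree planar models is testable from $O(n/\log n)$ variables as well.
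\end{abstract}

\section{Introduction}

The graph of a Gaussian vector $(X_1,\dots,X_n)$ with covariance matrix $\Sigma$ joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. For very large $n$ one would like to study this graph without reading all of $\Sigma$. Lugosi, Truszkowski, Velona and Zwiernik \cite{LTVZ} formalized this through \emph{covariance queries}, each of which reveals one entry of $\Sigma$. They recovered graphs of bounded degree and treewidth with nearly linearly many queries. Testing problems were studied in this model in \cite{DLZ1}, and for effective resistance queries in \cite{BBNW}.

Our starting point is the work of Burova, Calvillo, Lugosi and Zwiernik \cite{BCLZ}. They ask which features of a tree can be inferred without reconstructing it, and give tests for the diameter, the typical distance, the maximum degree and the number of leaves. These tests are of two kinds. The diameter test looks only inside a random sample of vertices. The tests for the two local quantities, degree and leaves, compare the sample with \emph{every} vertex. They save queries, but all $n$ variables must still be measured.

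There seems to be a good reason for this. If a small fraction of the vertices is sampled, then a typical edge has neither endpoint in the sample. A subtree that misses the sample leaves no trace in the observed covariances, and neither does an unobserved vertex of degree two. Hence one cannot tell whether an observed vertex is a leaf, or whether two observed vertices are adjacent. The theory of latent variables avoids the difficulty by assuming that hidden vertices have degree at least three \cite{CTAW,DLZ2}, or that there are few of them \cite{CPW}.

We show that the unobserved part can nevertheless be inferred. The covariances among $O(n/\log n)$ random variables determine the shape of the entire tree up to a small fraction of its edges. One procedure therefore tests all properties of trees at once. The number of variables is optimal up to a constant factor, and the number of queries is optimal up to a factor $n^{\gamma}$. The phenomenon extends beyond trees: the degree distribution and all other local statistics of any bounded-degree graph can be estimated from such a marginal, and we find the optimal exponent of the error.

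Two lines of earlier work are closest to ours. The first concerns testers that read adjacency lists. In that model every property of bounded-degree hyperfinite graphs is testable (Newman and Sohler \cite{NS}), and so is every property of forests (Kusumoto and Yoshida \cite{KY}). Such testers move from a vertex to its neighbors, which here are almost always unobserved. We use the structure theorem of \cite{NS}, and we borrow from \cite{KY} the idea of splitting a tree into parts of bounded degree and hubs carrying small subtrees.

The second line is the estimation of the unseen, where the threshold $n/\log n$ is familiar \cite{VV,OSW}. Polyanskiy and Wu \cite{PW} obtained the exponent $p/(2(1-p))$ for counting the colors in an urn. Our Lemma~\ref{lem:g} and the priors in our lower bound are variants, with polynomial weights, of the complex-analytic constructions in \cite{MS,PSW,PW}. Matching moments scale by scale is in the spirit of \cite{HJW}. Related extrapolations count components from an induced subgraph \cite{KW} and subwords from deletion traces \cite{CDLSS}; see \cite{DRR} for the recovery of trees from many traces. What we add is a reduction from the structure of a graphical model to overlapping problems of this kind, indexed by separators, together with a treatment of hubs that are themselves unobserved.

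As in \cite{BCLZ}, the oracle is exact and we give no finite-sample analysis. We count variables and queries only. Our procedures end with an exhaustive search, so we make no claim about running time.

Section~\ref{sec:setup} states the results. Section~\ref{sec:extra} develops the extrapolation tool, and Section~\ref{sec:local} applies it to general graphs. Sections~\ref{sec:stats} and~\ref{sec:tree} treat trees of arbitrary degree. Section~\ref{sec:lower} proves the lower bound.

\section{Problem setup and main results}\label{sec:setup}

The vertex set $[n]$ is known and the graph is not. A vertex is \emph{observed} if it occurs in at least one query. Procedures may be randomized and adaptive. Our bounds on observed vertices and on queries hold for every run.

In a Gaussian tree model with correlations $\rho_{uv}$, the function $d(u,v)=-\log\rho_{uv}^2$ is a \emph{tree metric}, that is, a sum of positive edge lengths along the path from $u$ to $v$. Every tree metric arises in this way. Following \cite{BCLZ}, for trees we let a query return $d(u,v)$. The edge lengths are unknown and arbitrary.

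For two graphs on $[n]$, define
\[
\dist(G,G')=\frac1n\min_{\pi}\,\bigl|\pi(E(G))\,\triangle\,E(G')\bigr|,
\]
where $\pi$ ranges over the permutations of $[n]$. A \emph{property} $\mathcal P$ is a class of graphs closed under isomorphism, and $\dist(G,\mathcal P)$ is the distance from $G$ to its nearest member on $[n]$.

\subsection{Testing every property of a tree}

Our main result is the following.

\begin{theorem}\label{thm:tree}
For any $0<\delta,\epsilon,\gamma<1$ there are a constant $C$ and a randomized procedure such that, for every tree $T$ on $n\ge2$ vertices and every tree metric on $T$:
\begin{itemize}
\item[(i)] the procedure observes at most $Cn/\log n$ vertices and makes at most $Cn^{1+\gamma}$ queries,
\item[(ii)] with probability at least $1-\epsilon$, it returns a tree $\widehat T$ with $\dist(T,\widehat T)\le\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:test}
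With $O(n/\log n)$ observed vertices and $O(n^{1+\gamma})$ queries, one can test all properties $\mathcal P$ simultaneously: with probability at least $1-\epsilon$, every $\mathcal P$ that contains $T$ is accepted, and every $\mathcal P$ with $\dist(T,\mathcal P)>\delta$ is rejected.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:tree} with $\delta/2$, and accept $\mathcal P$ when $\dist(\widehat T,\mathcal P)\le\delta/2$.
\end{proof}

The number of queries cannot be $o(n)$. Take a star with $m$ leaves at distance $1$ from the center and $m$ at distance $2$. Compare it with the tree in which the far leaves are instead attached to the near ones by a random perfect matching of unit edges. The two trees are at distance at least $1/3$. Their metrics differ only on matched pairs, and $q$ queries hit such a pair with probability at most $q/m$.

\subsection{Estimating local statistics of general graphs}

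A model is \emph{faithful} to $G$ if $X_u$ and $X_v$ are conditionally independent given $X_Z$ exactly when $Z$ separates $u$ from $v$ in $G$. This holds for generic models, and for all tree models; see \cite{LTVZ,DLZ1} for background. Under faithfulness, the submatrix $\Sigma_{S,S}$ decides every such separation statement with $u,v\in S$ and $Z\subseteq S$. This is all that we use.

For $r\ge1$, the \emph{$r$-neighborhood} of $v$ is the graph, rooted at $v$, formed by the edges having an endpoint at distance less than $r$ from $v$. Let $\phi_{r,H}(G)$ be the fraction of vertices whose $r$-neighborhood is isomorphic to the rooted graph $H$. For $r=1$ these numbers form the degree distribution.

\begin{theorem}\label{thm:local}
For any $r$, $H$ and $0<\gamma<1$ there is a constant $C$ with the following property. For all $1\le\Delta\le n$ and $0<p\le1/2$, there is an estimator $\widehat\phi$ that observes at most $pn$ vertices and satisfies
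\[
\E\bigl|\widehat\phi-\phi_{r,H}(G)\bigr|\le C\,(n/\Delta)^{-(1-\gamma)\frac{p}{2(1-p)}}
\]
for every model faithful to a graph $G$ on $[n]$ of maximum degree at most $\Delta$.
\end{theorem}

In particular, $O(n/\log n)$ variables give any fixed accuracy, even with degrees as large as $n^{0.99}$.

A class of graphs is \emph{hyperfinite} if for every $\eta>0$ there is a $k$ such that each $n$-vertex member splits into components of size at most $k$ after the removal of at most $\eta n$ edges. Examples are the bounded-degree graphs that are planar, have bounded treewidth, or exclude a fixed minor; see \cite{NS}.

\begin{corollary}\label{cor:hyp}
Fix a hyperfinite class of bounded degree and $0<\delta,\epsilon<1$. For every model faithful to a member $G$ of the class, $O(n/\log n)$ observed vertices suffice to return $\widehat G$ with $\dist(G,\widehat G)\le\delta$ with probability at least $1-\epsilon$. Hence they suffice to test every property of $G$.
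\end{corollary}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $p_0<1/2$, let $n$ be large in terms of $p_0$, let $0<p\le p_0$, and put
\[
\delta=c_0\,(1+p\log n)^{-4}\,n^{-\frac{p}{2(1-p)}} .
\]
Then for some $\Lambda$, no procedure that observes at most $pn$ vertices can distinguish, with success probability $2/3$, trees with at least $\Lambda$ leaves from trees with fewer than $\Lambda-\delta n$ leaves. This holds even for trees of maximum degree at most three.
\end{theorem}

Changing one edge changes the number of leaves by at most two. Taking $p=1/\log n$ thus shows that, for small $\delta$ and $\epsilon$, the order $n/\log n$ is optimal in Theorem~\ref{thm:tree} and Corollary~\ref{cor:test}, and in Corollary~\ref{cor:hyp} for any class containing these trees. Taking $p$ fixed shows that the exponent in Theorem~\ref{thm:local} is optimal for bounded $\Delta\ge3$. The two bounds also agree in the leading constant. For such $\Delta$, estimating the fraction of leaves with expected error $\delta$ takes
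\[
(2+o(1))\,\frac{n\log(1/\delta)}{\log n}
\]
variables, where first $n\to\infty$ and then $\delta\to0$.

\section{Extrapolating from sampled nodes}\label{sec:extra}

A \emph{$p$-sample} contains each vertex independently with probability $p$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $C$ denotes constants that may change from line to line. We repeatedly use the bound
\begin{equation}\label{eq:bin}
\E\,(1+\Bin(m,p))^{-i}\le \frac{i!}{(p(m+1))^{i}}\qquad(i\ge1).
\end{equation}
Indeed, for $J\sim\Bin(m,p)$ we have $(J+1)\cdots(J+i)\le i!\,(J+1)^i$, and the reciprocal of the left side has mean at most $p^{-i}/((m+1)\cdots(m+i))$.

The first lemma estimates whether a set is empty from the number of its sampled elements. It is essential for us that both the bias and the estimator decay as a high power of the size.

\begin{lemma}\label{lem:g}
Fix an integer $K\ge1$ and $0<\gamma\le1$. There is $C=C(K,\gamma)$ such that for all $0<p\le1/2$ and $\lambda\ge1$ there is a function $g:\Z_{\ge0}\to\R$ for which, with $f(m)=\E g(\Bin(m,p))$,
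\[
|f(m)-\one_{m=0}|\le \frac{C}{\lambda\,(m+1)^{K}},\qquad
|g(j)|\le \frac{C\lambda^{(1+\gamma)/p-2}}{(j+1)^{K}}\qquad(m,j\ge0).
\]
\end{lemma}

\begin{proof}
Put $a=(1+\gamma)/(2+\gamma)\in(1/2,1)$ and $\omega=(2+\gamma)\log\lambda$. On the line $\re u=a$ we have $|1-1/u|^2=1-(2a-1)/|u|^2$ and $|u|\ge1/2$. Therefore
\begin{equation}\label{eq:line}
|1-1/u|^m\le e^{-(a-1/2)m/|u|^2}\le C|u|^{2K}(m+1)^{-K}\qquad(\re u=a).
\end{equation}
Define
\[
g(j)=\frac1{2\pi i}\int_{\re u=a/p}\Bigl(1-\frac1{pu}\Bigr)^j\frac{e^{\omega(u-1)}}{u^{2K+1}(u-1)}\,du ,
\]
with the line oriented upwards. The value is real by conjugate symmetry. Since $a/p\ge2a>1$, the integral of $1/(|u||u-1|)$ along this line is at most $C$. Applying \eqref{eq:line} to $pu$, and using $e^{\omega(a/p-1)}\le\lambda^{(1+\gamma)/p-2}$, gives the bound on $g$.

Averaging over $j\sim\Bin(m,p)$ replaces $(1-1/(pu))^j$ by $(1-1/u)^m$. The new integrand is $O(|u|^{-2})$ at infinity in the strip $a\le\re u\le a/p$, so we may move the contour to $\re u=a$. The residue at $u=1$ is $\one_{m=0}$. By \eqref{eq:line} and $e^{\omega(a-1)}=1/\lambda$, the remaining integral is at most $C\lambda^{-1}(m+1)^{-K}$ in absolute value.
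\end{proof}

We set $g(j)=0$ for $j<0$. Fix integers $t\ge1$ and $k,\kappa\ge0$. A \emph{region} consists of a set $Z$ of $t$ vertices, called \emph{anchors}, a set $R$ of vertices disjoint from $Z$, and a function $\chi$ from the $k$-subsets of $R$ to $\{0,1\}$. Its \emph{size} is $|R|$. Given a family of regions, we wish to estimate
\[
N=\sum_{\text{regions of size }k}\chi(R).
\]
The sample does not reveal the size of a region. So, for a $p$-sample $S$, we let $\widehat N$ be the sum over regions of \emph{all} sizes of
\begin{equation}\label{eq:Y}
Y=p^{-t-k}\,\one_{Z\subseteq S}\;g(|R\cap S|-k)\sum_{A\subseteq R\cap S,\ |A|=k}\chi(A).
\end{equation}

\begin{lemma}\label{lem:regions}
Suppose that for every $m$ there are at most $n(m+1)^\kappa$ regions of size $m$, and that each vertex lies in $Z\cup R$ for at most $2\Delta(m+1)^\kappa$ of them. Take $g$ from Lemma~\ref{lem:g} with $K\ge k+\kappa+3$. Then, with $C=C(t,K,\gamma)$,
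\[
\frac1n\,\E|\widehat N-N|\le C\Bigl(\frac1\lambda+p^{-t-K}\lambda^{(1+\gamma)/p-2}\sqrt{\Delta/n}\Bigr).
\]
\end{lemma}

\begin{proof}
Regions of size less than $k$ have $Y=0$. For a region of size $m\ge k$ we have $\E Y=f(m-k)\sum_{A\subseteq R}\chi(A)$. Since $\binom mk\le(m-k+1)^k$, this differs from the contribution of the region to $N$ by at most $C\lambda^{-1}(m+1)^{-\kappa-3}$. Summing gives $|\E\widehat N-N|\le Cn/\lambda$.

Put $\bar g=\lambda^{(1+\gamma)/p-2}$ and $J=|R\cap S|$. Then
\begin{equation}\label{eq:Ybound}
|Y|\le p^{-t-k}\binom Jk|g(J-k)|\le Cp^{-t-k}\,\bar g\,(J+1)^{k-K},
\end{equation}
and \eqref{eq:bin} yields $\|Y\|_2\le Cp^{-t-K}\bar g\,(m+1)^{-\kappa-3}$. Two regions give independent terms unless their sets $Z\cup R$ meet. A region of size $m$ meets at most $2\Delta(m+t)(m'+1)^\kappa$ regions of size $m'$. By the Cauchy--Schwarz inequality,
\[
\Var\widehat N\le C\,(p^{-t-K}\bar g)^2\,n\Delta\sum_{m,m'\ge0}\frac{m+t}{(m+1)^3(m'+1)^3}\le C\,(p^{-t-K}\bar g)^2\,n\Delta .\qedhere
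\]
\end{proof}

\section{Local statistics}\label{sec:local}

\subsection{Estimation procedure}

We may assume that $H$ is the $r$-neighborhood of its own root, since otherwise $\phi_{r,H}=0$. Suppose that $H$ has $b$ vertices at distance $r$ from the root and $k$ other non-root vertices. For $U\subseteq[n]$, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$.

\medskip\noindent\textbf{Regions.}
For each vertex $v$ and each connected set $U\ni v$ with $|\partial U|=b$, take the region with $Z=\{v\}\cup\partial U$ and $R=U\setminus\{v\}$. Thus $t=b+1$. For a $k$-subset $A$ of $R$, define a graph $H_A$ on $Z\cup A$ as follows: $x$ and $y$ are adjacent if they are not both in $\partial U$ and $(Z\cup A)\setminus\{x,y\}$ does not separate them in $G$. Set $\chi(A)=1$ if some isomorphism from $H_A$ to $H$ sends $v$ to the root and $\partial U$ to the vertices at distance $r$. Otherwise set $\chi(A)=0$.

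\medskip\noindent\textbf{Estimator.}
Return $\widehat N/n$, with $\widehat N$ defined by \eqref{eq:Y}.

\medskip
This can be computed from $\Sigma_{S,S}$. The regions with $Z\subseteq S$ correspond to the pairs $(v,B)$ with $v\in S$, $B\subseteq S\setminus\{v\}$ and $|B|=b$, such that no $z\in B$ is separated from $v$ by $B\setminus\{z\}$. Here $U$ is the component of $v$ in $G-B$, and the last condition says that $\partial U=B$. The set $R\cap S$ and the graphs $H_A$ with $A\subseteq R\cap S$ are likewise given by separation statements inside $S$.

\subsection{Proof of Theorem \ref{thm:local}}

\paragraph{Step 1: The target.}
If $A=R$, then all neighbors of any $x\in U$ lie in $Z\cup A$. So $H_A$ consists exactly of the edges of $G$ that meet $U$. Hence a region of size $k$ has $\chi(R)=1$ if and only if $U$ is the ball of radius $r-1$ around $v$ and the $r$-neighborhood of $v$ is isomorphic to $H$. It follows that $N=n\phi_{r,H}(G)$.

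\paragraph{Step 2: Counting regions.}
In any graph, a given vertex lies in at most $\binom{m+b}{b}\le(m+1)^b$ connected sets $U$ with $|U|=m+1$ and $|\partial U|=b$. This is a lemma of Fomin and Villanger \cite{FV}. To see it, grow $U$ from the given vertex, each time declaring the smallest undecided neighbor of the current set to be in $U$ or in $\partial U$. The resulting binary word determines $U$ and has $m$ letters of one kind and $b$ of the other.

If $y\in U\cup\partial U$, then $U$ contains $y$ or one of its neighbors. Hence $y$ lies in at most $(\Delta+1)(m+1)^{b+1}$ regions of size $m$, and Lemma~\ref{lem:regions} applies with $\kappa=b+1$.

\paragraph{Step 3: Choice of parameters.}
The theorem is trivial when $p\log n\le1$, so assume the opposite. Put $\gamma'=\gamma/4$ and draw a $q$-sample with $q=(1-\gamma')p$. If it has more than $pn$ vertices, return $0$ without making a query. By Hoeffding's inequality this has probability at most $C/n$. Apply Lemma~\ref{lem:regions} with $q$, $\gamma'$, $K=k+\kappa+3$ and
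\[
\lambda=\bigl(q^{t+K}\sqrt{n/\Delta}\bigr)^{\beta},\qquad
\beta=\frac{q}{1+\gamma'-q}\ge(1-\gamma)\frac p{1-p}.
\]
Both terms in the lemma then equal $1/\lambda$. As $\beta\le2q$, the factor $q^{\beta}$ is bounded below, and so $1/\lambda\le C(n/\Delta)^{-\beta/2}$. This proves the claim if $\lambda\ge1$. If $\lambda<1$, the same inequality shows that the estimator $0$ suffices.\qed

\subsection{Proof of Corollary \ref{cor:hyp}}

We use the following theorem of Newman and Sohler \cite[Theorem 3.1]{NS}. For a hyperfinite class of bounded degree and any $\delta>0$, there are $r$ and $\eta>0$ such that, for large $n$, two $n$-vertex members are at distance at most $\delta$ whenever their distributions of induced rooted balls of radius $r$ differ by at most $\eta$ in $\ell^1$.

These distributions are sums of boundedly many numbers $\phi_{r+1,H}$. Estimate each of them by Theorem~\ref{thm:local}, with $p$ a large multiple of $1/\log n$. By Markov's inequality, the total error is at most $\eta/2$ with probability at least $1-\epsilon$. Return a member of the class whose frequencies are closest in $\ell^1$ to the estimates. For bounded $n$, read all of $\Sigma$.\qed

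\section{Statistics that determine a tree}\label{sec:stats}

Neighborhoods of bounded size do not determine a tree with large degrees. For example, they cannot distinguish one star from two joined stars of half the size. We need to know how the small subtrees are distributed among the hubs, at every scale of the degree. This section gives $O(\log n)$ statistics that suffice. No sampling is involved.

Root $T$ at vertex $1$, and let $T_v$ be the subtree formed by $v$ and its descendants. The \emph{branches} of $v$ are the subtrees rooted at its children, and $c(v)$ is their number. Fix $s=\lceil16/\delta\rceil$, and let $\cT$ be the set of isomorphism types of rooted trees with at most $s$ vertices.

The \emph{profile} $x(v)$ is a vector indexed by $\cT\cup\{*\}$. Its coordinate $x_\tau(v)$ counts the branches of type $\tau$, and $x_*(v)$ counts those with more than $s$ vertices. Writing $|\cdot|$ for the $\ell^1$ norm, we have $|x(v)|=c(v)$ and $\sum_vc(v)=n-1$. Put $\bar x(v)=x(v)\one_{c(v)\ge2}$. For rooted trees $T,T'$ on $[n]$, let
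\[
W(T,T')=\min_\pi\sum_v|\bar x(v)-\bar x'(\pi v)|,
\]
where primes refer to $T'$.

A \emph{pattern} $\sigma$ is a rooted tree in which one non-root leaf may be marked. If $\sigma$ is unmarked, $N_\sigma(T)$ counts the vertices $u$ with $T_u\cong\sigma$. If it is marked, $N_\sigma(T)$ counts the pairs $(u,y)$, with $y$ a proper descendant of $u$, such that marking $y$ and deleting its proper descendants turns $T_u$ into $\sigma$.

\begin{lemma}\label{lem:structure}
There are $L\ge s$ and $\eta>0$, depending only on $\delta$, such that the following holds for large $n$. If $W(T,T')\le\eta n$, and $|N_\sigma(T)-N_\sigma(T')|\le\eta n$ for all patterns with at most $L$ vertices, then $\dist(T,T')\le\delta$.
\end{lemma}

\begin{proof}
We match disjoint parts of $T$ with isomorphic disjoint parts of $T'$, and call the remaining edges of $T$ \emph{lost}. It suffices to lose at most $\delta n/2$ edges. Constants $C$ depend only on $s$.

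Call $v$ \emph{big} if $|T_v|>s$. The big vertices form a subtree, the \emph{skeleton}. The \emph{bush} of a big vertex consists of the vertex and its branches of size at most $s$. It has $b(v)=1+\sum_{\tau\in\cT}|\tau|x_\tau(v)$ vertices, and the bushes partition $[n]$. A vertex is a \emph{junction} if $b(v)>s$ or $x_*(v)\ge2$. Junctions are big. The other big vertices are called \emph{plain}, and each has exactly one big child.

At most $n/s$ vertices have $b(v)>s$, and they include all childless vertices of the skeleton. Hence $\sum_v(x_*(v)-1)_+\le n/s$, there are at most $2n/s$ junctions, and at most $5n/s$ skeleton edges meet a junction. We give up these edges.

\paragraph{Step 1: Junctions.}
A junction with $c(v)=1$ is a vertex whose only branch has exactly $s$ vertices, and its bush is $T_v$. Such bushes are counted by unmarked patterns, so they can be matched with loss at most $C\eta n$.

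Let $\pi$ attain $W(T,T')$, let $v$ be a junction with $c(v)\ge2$, and put $e_v=|\bar x(v)-\bar x'(\pi v)|$. If $\pi v$ is a junction with at least two children, match $v$ with $\pi v$ and match as many small branches as possible. This loses at most $se_v$ edges. Otherwise $e_v\ge1$ and $b(v)\le s+se_v\le2se_v$, and we give up the whole bush. The total loss is at most $2s\eta n$.

\paragraph{Step 2: Words.}
The plain vertices form disjoint downward paths. Reading the types of their bushes turns these paths into words over $\cT$. Let $n_w$ be the number of occurrences of the word $w$ as a consecutive subword.

Let $\sigma_w$ be the pattern obtained by joining the roots of the letters of $w$ in a path, and attaching a marked leaf below the last root. The occurrences of $w$ are exactly the pairs $(u,y)$ counted by $N_{\sigma_w}$ in which $y$ is big. In the other pairs $|T_u|\le s(|w|+1)$, and their number for a given $u$ depends only on the type of $T_u$. So $n_w$ is a fixed linear combination of counts of patterns with at most $s(|w|+1)$ vertices.

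Choose $\ell$ with $(\ell+1)(1-1/s)^{\ell}\le1/s$, and put $L=s(\ell+3)$. Then $|n_w-n'_w|\le C\eta n$ whenever $|w|\le\ell+2$.

\paragraph{Step 3: Cutting the paths.}
In both trees, cut each edge between two plain vertices independently with probability $1/s$. The paths, with their bushes, fall into \emph{pieces}. Let $\Pi_w$ be the number of pieces that spell $w$. With $z=1-1/s$, inclusion--exclusion at the two ends of an occurrence gives
\[
\E\Pi_w=z^{|w|-1}\Bigl(n_w-z\sum_{\tau\in\cT}(n_{\tau w}+n_{w\tau})+z^2\sum_{\tau,\tau'\in\cT}n_{\tau w\tau'}\Bigr).
\]
One cut changes $\Pi_w$ by at most $2$, so $\Var\Pi_w\le Cn$. Thus $\E|\Pi_w-\Pi'_w|\le C(\eta n+\sqrt n)$ for $|w|\le\ell$. Match as many pieces spelling these words as possible.

The expected number of cut edges of $T$ is at most $n/s$. By the choice of $\ell$, each bush lies in a piece with more than $\ell$ letters with probability at most $1/s$. Such pieces therefore contain at most $n/s$ edges in expectation. Altogether the expected loss is at most $7n/s+C(\eta n+\sqrt n)$. This is less than $\delta n/2$ for small $\eta$ and large $n$.
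\end{proof}

Next we control $W$ by moments. Let $\cD$ be the set of powers of two in $[1,2n]$. For $D\in\cD$ and a multi-index $\alpha$, define
\begin{equation}\label{eq:M}
M_{D,\alpha}(T)=\sum_v\frac{c(v)(c(v)-1)}{D}\Bigl(\frac{x(v)}D\Bigr)^{\alpha}e^{-c(v)/D}.
\end{equation}
The first factor counts pairs of distinct branches. This will matter because an unobserved vertex can be located once two of its branches meet the sample.

\begin{lemma}\label{lem:moments}
For every $\eta>0$ there are $K_0$ and $C_0\ge1$, depending only on $s$ and $\eta$, such that
\[
W(T,T')\le\frac{\eta n}2+C_0\sum_{D\in\cD}\ \sum_{|\alpha|\le K_0}|M_{D,\alpha}(T)-M_{D,\alpha}(T')|.
\]
\end{lemma}

\begin{proof}
Let $\Omega=[0,\infty)^{\cT\cup\{*\}}$. By Kantorovich--Rubinstein duality, there is a $1$-Lipschitz function $\Psi$ on $\Omega$ with $\Psi(0)=0$ and
\[
W(T,T')=\sum_v\Psi(\bar x(v))-\sum_v\Psi(\bar x'(v)).
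\]
The function $\widetilde\Psi(x)=\Psi(x)|x|/\max(|x|-1,1)$ is $4$-Lipschitz and vanishes at $0$. Put $\Psi_D(y)=(1-|\log_2|y||)_+\,\widetilde\Psi(Dy)/D$. The cutoffs form a partition of unity over the scales, so whenever $c=c(v)\ge1$,
\begin{equation}\label{eq:scales}
\Psi(\bar x(v))=\frac{c-1}{c}\,\widetilde\Psi(x(v))=\frac{c-1}c\sum_{D\in\cD}D\,\Psi_D(x(v)/D).
\end{equation}

The functions $\Psi_D(y)|y|^{-2}e^{|y|/2}$ vanish outside $1/2\le|y|\le2$ and are Lipschitz with an absolute constant. By the Arzel\`a--Ascoli theorem, they lie in a fixed compact subset of the space of continuous functions on $\Omega$ vanishing at infinity. The functions $P(y)e^{-|y|/2}$, with $P$ a polynomial, are dense in this space. Indeed, if a finite signed measure annihilates them all, then its Laplace transform vanishes to infinite order at $(1/2,\dots,1/2)$, and the measure is zero by analyticity.

Hence for each $\eta'>0$ there is a finite set of polynomials, depending only on $s$ and $\eta'$, from which we can choose $P_D$ with
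\[
\bigl|\Psi_D(y)-|y|^2P_D(y)e^{-|y|}\bigr|\le\eta'|y|^2e^{-|y|/2}\qquad(y\in\Omega).
\]
Substitute this approximation in \eqref{eq:scales}. The error at $v$ is at most $\eta'c\sum_D(c/D)e^{-c/(2D)}\le C\eta'c$, with $C$ absolute. Summed over $v$, the main terms form a linear combination of the $M_{D,\alpha}(T)$ whose coefficients are those of the $P_D$. The same holds for $T'$. Taking $\eta'=\eta/(4C)$ finishes the proof.
\end{proof}

\section{Trees of arbitrary degree}\label{sec:tree}

\subsection{Learning procedure}

Take $s,L,\eta,K_0,C_0$ from Section~\ref{sec:stats}, and put $K=K_0+L+5$. Let $\lambda$ and $\xi$ be large constants and $p=\xi/\log n$. Take $g$ from Lemma~\ref{lem:g}, with $1$ in place of $\gamma$. In this section the constants $C$, and those implicit in Step 1 below, depend only on $\delta$. Put $\Gamma=C_1\lambda^{2/p}p^{-2K}$, where $C_1=C_1(\delta)$ is large. Then $\Gamma=n^{2(\log\lambda)/\xi+o(1)}$. Whatever $\lambda$ is, we can therefore choose $\xi$ so that, for large $n$,
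\begin{equation}\label{eq:Gamma}
\Gamma^K\le n^{\gamma/10}.
\end{equation}
We may assume that $n$ is large, since otherwise all pairs can be queried.

Draw $K_0+2$ independent $p$-samples $S_0,S_1,\dots$, and let $\bar S$ be their union together with the root. Only vertices of $\bar S$ will be observed.

\medskip\noindent\textbf{What the sample shows.}
Query the depths $\dep(z)=d(1,z)$ for $z\in\bar S$. The lowest common ancestor $y\wedge z$ has depth $(\dep(y)+\dep(z)-d(y,z))/2$. So one query decides whether $y$ is an ancestor of $z$. We specify an ancestor $v$ of $y\in\bar S$, observed or not, by its depth. Then $z\in T_v$ if and only if $\dep(y\wedge z)\ge\dep(v)$. Two proper descendants $z,z'$ of $v$ lie in the same branch if and only if $\dep(z\wedge z')>\dep(v)$.

\medskip\noindent\textbf{Pattern statistics.}
For an unmarked pattern $\sigma$, take a region $Z=\{u\}$, $R=T_u\setminus\{u\}$ for each vertex $u$. For a marked pattern, take a region $Z=\{u,y\}$, $R=T_u\setminus(T_y\cup\{u\})$ for each $u$ and each proper descendant $y$. Put $k=|\sigma|-|Z|$. Set $\chi(A)=1$ exactly when the ancestor order on $Z\cup A$ is isomorphic to that of $\sigma$, with $y$ as the marked leaf if there is one. Then $N=N_\sigma(T)$. Let $\widehat N_\sigma$ be the estimator \eqref{eq:Y} computed from $S_0$.

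\medskip\noindent\textbf{Moment statistics.}
For $\tau\in\cT$ and a vertex set $F$, let $e_\tau(F)$ be the number of $|\tau|$-subsets of $F$ whose ancestor order is isomorphic to that of $\tau$. Given a sample $S$, define the \emph{scores} of a branch $B$ by
\[
h(B)=g(0)-g(|B\cap S|),\qquad
h_\tau(B)=p^{-|\tau|}\,e_\tau(B\cap S)\,g(|B\cap S|-|\tau|),\qquad
h_*=h-\sum_{\tau\in\cT}h_\tau .
\]
All scores vanish when $B$ misses $S$.

Fix $D\in\cD$, and write $x^\alpha=x_{\tau_1}\cdots x_{\tau_a}$ with $a\le K_0$. For a vertex $v$, select each of its branches independently with probability $\vartheta=1-e^{-1/D}\in[\frac1{2D},\frac1D]$, and let $I$ be the union of the selected branches. Define
\[
Y_v^{(0)}=\frac1D\sum_{B\ne B'}h(B)h(B'),\qquad
Y_v^{(i)}=\frac1D\sum_Bh_{\tau_i}(B)\quad(1\le i\le a),\qquad
Y_v^{(a+1)}=\E_I\,g(|I\cap S|).
\]
The sums run over branches of $v$, the first over ordered pairs, and $Y_v^{(i)}$ is computed from $S=S_i$. Set
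\[
Y_v=\prod_{i=0}^{a+1}Y_v^{(i)},\qquad \widehat M_{D,\alpha}=\sum_{v\in[n]}Y_v .
\]
The term $Y_v$ vanishes unless two branches of $v$ meet $S_0$. Hence $\widehat M_{D,\alpha}$ is determined by the distances inside $\bar S$.

\medskip\noindent\textbf{Output.}
Compute the approximations $\widetilde N_\sigma$ and $\widetilde M_{D,\alpha}$ of these statistics given in Step 3 below. Return a rooted tree $T'=\widehat T$ on $[n]$ that minimizes
\[
\mathcal E(T')=\sum_{|\sigma|\le L}|N_\sigma(T')-\widetilde N_\sigma|+\sum_{D\in\cD}\ \sum_{|\alpha|\le K_0}|M_{D,\alpha}(T')-\widetilde M_{D,\alpha}|.
\]

\subsection{Proof of Theorem \ref{thm:tree}}

We first check that the pattern regions satisfy the hypothesis of Lemma~\ref{lem:regions} with $\Delta=1$ and $\kappa=2$, whatever the degrees of $T$. A region is determined by its size and its lowest anchor, so there are at most $n$ regions of each size. If a given vertex lies in a region of size $m$, then $u$ is that vertex or one of its $m+1$ nearest ancestors. Given $u$ and $m$, the possible anchors $y$ have subtrees of equal size, so none descends from another. If we fix one of them, all the others lie in its set $R$, and so there are at most $m+1$. Since $(m+2)(m+1)\le2(m+1)^2$, the lemma gives
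\begin{equation}\label{eq:Nerr}
\E|\widehat N_\sigma-N_\sigma(T)|\le C(n/\lambda+\Gamma\sqrt n).
\end{equation}

We turn to the moments. For a vertex $v$, write $c=c(v)$ and $\rho=c/D$. We may assume that $c\ge2$, since the other vertices contribute neither to \eqref{eq:M} nor to $\widehat M_{D,\alpha}$.

\paragraph{Step 1: Bias.}
By Lemma~\ref{lem:g}, $\E h(B)=f(0)-f(|B|)=1+O(1/\lambda)$. If $|B|\ge|\tau|$, then
\[
\E h_\tau(B)=e_\tau(B)f(|B|-|\tau|)=\one_{B\cong\tau}+O(1/\lambda),
\]
because $e_\tau(B)\le(|B|-|\tau|+1)^s$. If $|B|<|\tau|$, then $h_\tau(B)=0$. Distinct branches are sampled independently, so
\[
\E Y_v^{(0)}=\frac{c(c-1)}D\bigl(1+O(1/\lambda)\bigr),\qquad
\E Y_v^{(i)}=\frac{x_{\tau_i}(v)}D+O(\rho/\lambda)\quad(1\le i\le a).
\]
Next, $\Prob(I=\emptyset)=e^{-\rho}$ and $|I|$ dominates $\Bin(c,\vartheta)$. By Lemma~\ref{lem:g} and \eqref{eq:bin},
\[
\E Y_v^{(a+1)}=\E f(|I|)=e^{-\rho}+O\bigl(\lambda^{-1}(1+\rho)^{-K}\bigr).
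\]
The factors of $Y_v$ are independent. Hence $\E Y_v$ differs from the term of $v$ in \eqref{eq:M} by at most
\[
C\lambda^{-1}c\,\rho^{a+1}(1+\rho)^{-K}\le C\lambda^{-1}c\,\min(c/D,\,D/c).
\]
The sum of this minimum over $D\in\cD$ is at most $4$. Summing also over $v$, we obtain
\begin{equation}\label{eq:bias}
\sum_{D\in\cD}\bigl|\E\widehat M_{D,\alpha}-M_{D,\alpha}(T)\bigr|\le Cn/\lambda .
\end{equation}
In particular, no factor is lost for the number of scales.

\paragraph{Step 2: Variance.}
All scores are bounded by $\Gamma$, and $|I\cap S|$ dominates $\Bin(c,p\vartheta)$. Using \eqref{eq:bin}, we get
\begin{equation}\label{eq:sizes}
|Y_v^{(0)}|\le\Gamma^2c\rho,\qquad |Y_v^{(i)}|\le\Gamma\rho,\qquad
\|Y_v^{(a+1)}\|_2\le\|g(|I\cap S|)\|_2\le\Gamma(1+\rho)^{1-K},
\end{equation}
where $1\le i\le a$. Fix a vertex $y$ and one of the samples. Let $\nabla$ denote the difference between the values of a statistic with $y$ in that sample and with $y$ out of it. Only the terms $Y_v$ with $v$ a proper ancestor of $y$ are affected.

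Let $v$ be the $j$-th ancestor of $y$, let $B$ be its branch containing $y$, and let $J$ count the sampled vertices of $B\setminus\{y\}$. Then $J$ dominates $\Bin(j-1,p)$, so $\|(1+J)^{-1}\|_2\le\sqrt2/(pj)$. Each score of $B$ changes by at most $C\lambda^{2/p}p^{-s}/(1+J)$. Therefore
\[
\|\nabla Y_v^{(0)}\|_2\le\frac{2\Gamma^2\rho}j,\qquad \|\nabla Y_v^{(i)}\|_2\le\frac\Gamma{Dj}\quad(1\le i\le a).
\]
The value $g(|I\cap S|)$ changes only if $B$ is selected. Put $J'=|(I\setminus B)\cap S|$. This variable is independent of $J$ and dominates $\Bin(c-1,p\vartheta)$. We have
\[
|\nabla Y_v^{(a+1)}|\le\frac{C\vartheta\lambda^{2/p}}{1+J}\,\E_I(1+J')^{1-K},
\qquad\text{and so}\qquad
\|\nabla Y_v^{(a+1)}\|_2\le\frac{\Gamma(1+\rho)^{1-K}}{Dj}.
\]
Only one factor of $Y_v$ changes, and it is independent of the others. Combining these bounds with \eqref{eq:sizes}, we find in every case that
\[
\|\nabla Y_v\|_2\le\frac{2\Gamma^{a+3}}{j}\,(1+\rho)^{a+3-K}\le\frac{2\Gamma^K}j .
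\]
This bound does not depend on the degree of $v$. Summing over $j$ gives $\|\nabla\widehat M_{D,\alpha}\|_2\le2\Gamma^K(1+\log n)$. The Efron--Stein inequality now yields
\begin{equation}\label{eq:var}
\Var\widehat M_{D,\alpha}\le Cn\,\Gamma^{2K}\log^2n .
\end{equation}

\paragraph{Step 3: Reducing the number of queries.}
Querying all pairs in $\bar S$ would give the statistics exactly. Instead, we define $\widetilde N_\sigma$ and $\widetilde M_{D,\alpha}$ as averages of $Q=\lceil n^{\gamma/3}\rceil$ random trials, which are independent given the samples.

\emph{Patterns.} Pick $y$ uniformly from $[n]$, and return $0$ if $y\notin S_0$. Otherwise query the distances from $y$ to $S_0$. They reveal $R\cap S_0$ for every region with $Z\subseteq S_0$ and lowest anchor $y$. For each such region, replace the sum in \eqref{eq:Y} by $\binom Jk\chi(A)$, where $J=|R\cap S_0|$ and $A$ is one uniformly random $k$-subset of $R\cap S_0$. Return $n$ times the total.

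The trial costs at most $Cn$ queries and has conditional mean $\widehat N_\sigma$. The numbers $J$ of these regions are distinct, since the upper anchor of each lies in the sets $R$ of the larger ones. By \eqref{eq:Ybound}, the value is at most $C\Gamma n$ in modulus. Hence
\begin{equation}\label{eq:mcN}
\E|\widetilde N_\sigma-\widehat N_\sigma|\le C\Gamma n/\sqrt Q .
\end{equation}

\emph{Moments.} For a vertex $v$ and one of its branches $B$, define
\[
V_{v,B}=h(B)\Bigl(\sum_{B'\in\mathcal I_0\setminus\{B\}}h(B')\Bigr)\prod_{i=1}^a\Bigl(\sum_{B'\in\mathcal I_i}\widetilde h_{\tau_i}(B')\Bigr)\,g(|I\cap S_{a+1}|).
\]
Here each $\mathcal I_i$ contains every branch of $v$ independently with probability $1/D$, and the samples are assigned to the factors as before. The score $\widetilde h_\tau$ is $h_\tau$ with each subset count replaced by its estimate from one random subset, as above. It is still bounded by $\Gamma$. Given the samples, $\sum_BV_{v,B}$ has mean $Y_v$. Since $\||\mathcal I_i|\|_2\le1+\rho$, independence and \eqref{eq:sizes} give
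\begin{equation}\label{eq:V}
\|V_{v,B}\|_2\le\Gamma^{a+3}(1+\rho)^{a+2-K}\le\Gamma^K/(1+\rho).
\end{equation}
Call $(v,B)$ \emph{visible} if $B$ and another branch of $v$ both meet $\bar S$. For all other pairs, $V_{v,B}=0$.

Given the set $T_v\cap\bar S$, we can generate $V_{v,B}$ with $Cn(1+\rho)$ expected queries. Only branches that meet $\bar S$ matter. To select them independently with a probability $\theta\le1/D$, put the proper descendants of $v$ in $\bar S$ in a random order, and make each a candidate with probability $\theta$. For each candidate $z$, scan the list until the first vertex of its branch $B'$ appears. Select $B'$ if this vertex is $z$ itself, and in that case list $B'\cap\bar S$ with at most $n$ further queries. A scan has expected length at most $n/|B'\cap\bar S|$, so each branch costs at most $2\theta n$ queries on average. The scores of a selected branch need a bounded number of further queries. This proves the claimed cost.

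Let $V'_{v,B}$ equal $V_{v,B}$, except that we stop and put $V'_{v,B}=0$ if the computation needs more than $nQ$ queries. By \eqref{eq:V} and the Markov and Cauchy--Schwarz inequalities, $\E|V_{v,B}-V'_{v,B}|\le C\Gamma^K/\sqrt Q$.

A trial now goes as follows. Put $\ell=1+\log n$ and pick $y$ uniformly from $[n]$. If $y\in\bar S$, query its distances to $\bar S$. They reveal all visible pairs $(v,B)$ with $y\in B$, along with $B\cap\bar S$ and $T_v\cap\bar S$. The numbers $|B\cap\bar S|$ of these pairs are distinct. We may therefore choose at most one pair, taking $(v,B)$ with probability $1/(\ell|B\cap\bar S|)$. Return $n\ell V'_{v,B}$, or $0$ if no pair was chosen.

Each visible pair is chosen with probability exactly $1/(n\ell)$, and there are $n-1$ pairs $(v,B)$ in all. So the conditional mean of a trial is within $Cn\Gamma^K/\sqrt Q$ of $\widehat M_{D,\alpha}$ in $L^1$, and its second moment is at most $n^2\ell\,\Gamma^{2K}$. It follows that
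\begin{equation}\label{eq:mcM}
\E|\widetilde M_{D,\alpha}-\widehat M_{D,\alpha}|\le Cn\,\Gamma^K\sqrt{\ell/Q}\le n^{1-\gamma/15+o(1)} .
\end{equation}
There are $O(\log n)$ statistics, so the total number of queries is $O(nQ^2\log n)=O(n^{1+\gamma})$.

\paragraph{Step 4: Conclusion.}
By \eqref{eq:Gamma}, \eqref{eq:Nerr}, \eqref{eq:bias}, \eqref{eq:var}, \eqref{eq:mcN} and \eqref{eq:mcM},
\[
\E\,\mathcal E(T)\le Cn/\lambda+o(n),
\]
where $C$ depends on neither $\lambda$ nor $\xi$. By Markov's inequality we can fix $\lambda$ so that $\mathcal E(T)\le\eta n/(4C_0)$ with probability at least $1-\epsilon/2$ for large $n$. On this event $\mathcal E(\widehat T)$ obeys the same bound, so the statistics of $T$ and $\widehat T$ differ by at most $\eta n/(2C_0)$ in total. Lemma~\ref{lem:moments} gives $W(T,\widehat T)\le\eta n$, and Lemma~\ref{lem:structure} gives $\dist(T,\widehat T)\le\delta$.

Finally, we abort before making any query if $|\bar S|>2Kpn$, which has probability $o(1)$. The procedure then observes at most $2K\xi n/\log n$ vertices.\qed

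\section{Lower bound}\label{sec:lower}

We construct two random trees whose numbers of leaves differ, but whose samples look alike. In this section $C$ and $c$ are positive absolute constants, and terms $o(1)$ are uniform in $p\le p_0$. Put
\[
q=p+n^{-1/3}<\frac12,\qquad \omega=\frac q{1-q}\log\frac n{q^3}=\frac p{1-p}\log n+O(1).
\]

\subsection{Two distributions of path lengths}

Let $\mu$ be the probability distribution on $\Z_{\ge0}$ with $\mu(m)$ proportional to $(m+1)^{-4}$. For a signed measure $\nu$, write $\widetilde\nu(j)=\sum_m\nu(m)\Prob(\Bin(m,q)=j)$.

\begin{lemma}\label{lem:priors}
There is a signed measure $\nu$ with $|\nu|\le\mu$ and $\sum_m\nu(m)=\sum_mm\,\nu(m)=0$ such that
\[
\nu(0)\ge c\,(1+p\log n)^{-4}\,n^{-\frac p{2(1-p)}},\qquad \sum_j\frac{\widetilde\nu(j)^2}{\widetilde\mu(j)}\le\frac Cn .
\]
\end{lemma}

\begin{proof}
For $|z|<1$, put $u=1/(1-z)$, so that $\re u>1/2$. Let
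\[
F(z)=u^{-8}e^{-\omega(u-1/2)}=\sum_mF_mz^m .
\]
Since $d/dz=u^2\,d/du$ and $|u|>1/2$, we have
\begin{equation}\label{eq:deriv}
|F^{(i)}(z)|\le C(1+\omega)^4e^{-\omega(\re u-1/2)}\qquad(0\le i\le4).
\end{equation}
Cauchy's estimate gives $|F_m|\le C(1+\omega)^4(m+1)^{-4}$. So $\nu(m)=c(1+\omega)^{-4}F_m$ satisfies $|\nu|\le\mu$ for small $c$. The two sums vanish because $F(z)$ and $F'(z)$ tend to $0$ as $z\uparrow1$. The bound on $\nu(0)$ follows from $F(0)=e^{-\omega/2}$.

The generating function of $\widetilde\nu$ is $c(1+\omega)^{-4}F(1-q+qw)$. For $|w|<1$, the corresponding $u$ has $\re u>1/(2q)$, so the exponential in \eqref{eq:deriv} is at most $(q^3/n)^{1/2}$. Cauchy's estimate now gives $|\widetilde\nu(j)|\le C(q^3/n)^{1/2}(j+1)^{-4}$.

Let $\Xi$ be the time of the $(j+1)$-st success in independent trials with success probability $q$. Then $\Prob(\Xi=m+1)=q\,\Prob(\Bin(m,q)=j)$ and $\E\,\Xi=(j+1)/q$. By Jensen's inequality,
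\[
\widetilde\mu(j)=\mu(0)\,q^{-1}\,\E\,\Xi^{-4}\ge\mu(0)\,q^3(j+1)^{-4}.
\]
The last claim follows by summing over $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The measures $\mu_\pm=\mu\pm\nu$ are probability distributions with the same mean and with bounded second moments. Let $k=\lfloor\zeta n\rfloor$, where $\zeta>0$ is a small absolute constant. Draw $M_1,\dots,M_k$ independently, either all from $\mu_+$ or all from $\mu_-$, and put $M_0=n-k-2-\sum_{i\ge1}M_i$. For small $\zeta$ we have $\E M_0\ge3n/4$, so $M_0\ge n/2$ with probability $1-o(1)$. When this fails, we use an arbitrary path as the tree.

Otherwise take a path $v_0,\dots,v_{k+1}$ with unit edges. For $0\le i\le k$, attach to $v_i$ a path of $M_i$ new vertices, called a \emph{leg}. The distances of these vertices from $v_i$ are independent uniform points of $(0,1)$, placed in increasing order. Label all vertices by a uniformly random permutation. The tree has $n$ vertices and maximum degree at most three.

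\paragraph{Step 1: The numbers of leaves differ.}
The tree has $2+|\{i\ge1:M_i>0\}|$ leaves. Under $\mu_\pm$ this count has mean $2+k(1-\mu(0))\mp k\nu(0)$ and variance at most $k$. Since $p\le p_0<1/2$, we have $\nu(0)\sqrt k\to\infty$. Put $\Lambda=2+k(1-\mu(0))+k\nu(0)/2$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $\Lambda$ leaves under $\mu_-$, and fewer than $\Lambda-k\nu(0)$ under $\mu_+$. For small $c_0$ we have $k\nu(0)\ge\delta n$.

\paragraph{Step 2: The samples look alike.}
Let $S$ be a $q$-sample, and let $J_i$ count its vertices on leg $i$. Given $J_0,\dots,J_k$, the sampled positions on the legs are independent uniform points, and the $v_i$ are sampled independently. So the conditional law of the distance matrix of $S$, listed in random order, is the same under both priors.

The vector $(J_1,\dots,J_k)$ has law $\widetilde\mu_\pm^{\otimes k}$. By Lemma~\ref{lem:priors}, its $\chi^2$-divergence from $\widetilde\mu^{\otimes k}$ is at most $(1+C/n)^k-1\le C\zeta$.

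It remains to treat $J_0$. For $m\ge n/2$, the total variation distance between $\Bin(m,q)$ and $\Bin(m+1,q)$ is $q\max_j\Prob(\Bin(m,q)=j)\le C/\sqrt n$. The integer $m_0=\lfloor\E M_0\rfloor$ is the same under both priors, and $\E|M_0-m_0|\le C\sqrt k+1$. So replacing $J_0$ by an independent $\Bin(m_0,q)$ variable costs at most $C\sqrt\zeta+o(1)$ in total variation.

Under either prior, the law of $(J_0,\dots,J_k)$ is thus within $C\sqrt\zeta+o(1)$ of $\Bin(m_0,q)\otimes\widetilde\mu^{\otimes k}$. Fix $\zeta$ so that the two laws of the distance matrix are within $1/10$ of each other for large $n$.

\paragraph{Step 3: Adaptivity does not help.}
Because the labels are random, each new label named by a procedure belongs to a vertex that is uniform among those not yet observed. A procedure that observes at most $pn$ vertices can therefore be simulated from the distance matrix of $S$ in random order, provided that $|S|\ge pn$. This event has probability $1-o(1)$. Hence the acceptance probabilities under the two priors differ by at most $1/10+o(1)$. By Step 1, a procedure with success probability $2/3$ would make them differ by at least $1/3-o(1)$, which is a contradiction.\qed

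\begin{thebibliography}{99}\small

\bibitem{BBNW} H. Bennett, M. Black, A. Nayyeri and E. Warton. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.

\bibitem{BCLZ} S. Burova, F. Calvillo, G. Lugosi and P. Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996, 2026.

\bibitem{CPW} V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics} 40, 2012.

\bibitem{CDLSS} X. Chen, A. De, C. H. Lee, R. Servedio and S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. \emph{SODA}, 2021.

\bibitem{CTAW} M. J. Choi, V. Tan, A. Anandkumar and A. Willsky. Learning latent tree graphical models. \emph{Journal of Machine Learning Research} 12, 2011.

\bibitem{DRR} S. Davies, M. R\'acz and C. Rashtchian. Reconstructing trees from traces. \emph{COLT}, 2019.

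\bibitem{DLZ1} L. Devroye, G. Lugosi and P. Zwiernik. Property testing in graphical models: testing small separation numbers. arXiv:2405.10412, 2024.

\bibitem{DLZ2} L. Devroye, G. Lugosi and P. Zwiernik. Learning latent tree models with small query complexity. arXiv:2408.15624, 2024.

\bibitem{FV} F. Fomin and Y. Villanger. Treewidth computation and extremal combinatorics. \emph{Combinatorica} 32, 2012.

\bibitem{HJW} Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{COLT}, 2018.

\bibitem{KW} J. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. \emph{Bernoulli} 26, 2020.

\bibitem{KY} M. Kusumoto and Y. Yoshida. Testing forest-isomorphism in the adjacency list model. \emph{ICALP}, 2014. arXiv:1404.7060.

\bibitem{LTVZ} G. Lugosi, J. Truszkowski, V. Velona and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. \emph{Journal of Machine Learning Research} 22, 2021.

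\bibitem{MS} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.

\bibitem{NS} I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. \emph{SIAM Journal on Computing} 42, 2013.

\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences} 113, 2016.

\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017.

\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

\end{thebibliography}
\end{document}
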